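# Depth Thresholds for Learning Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random neural networks of constant depth can be learned to any fixed accuracy in polynomial time. The known statistical query lower bounds become superpolynomial only at depth $\omega(\log d)$, where $d$ is the input dimension. We show that the restriction to constant depth is necessary for statistical query learners: for a clipped absolute value activation, Gaussian-initialized networks of width $d$ cannot be learned even weakly once the depth $L$ tends to infinity, however slowly. For normalized tanh and centered ReLU networks, the threshold for weak learning is $L=\Theta(\log d)$. Beyond it, we raise the lower bound from $\exp(\Omega(L))$ to $\exp(\Omega(dL))$ queries. We also settle a conjecture of Das, Gollapudi, Kumar and Panigrahy on centered ReLU networks. It is false as stated, although the hardness result it was meant to imply is true.

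## 1 Introduction

Neural networks are hard to learn in the worst case, but the hard instances have carefully chosen weights. Daniely, Srebro and Vardi (2023a) asked whether networks with random weights are easier. They later proved that random networks of constant depth, with any Lipschitz activation, can be learned to any fixed accuracy in polynomial time (2023b). Their learner is a convex regression on polynomials, so it can be run with statistical queries (Feldman et al., 2021).

The lower bounds start much deeper. For sign activations and depth $L$, Das et al. (2019) showed that the number of queries or the inverse tolerance must be $\exp(\Omega(L))$. They conjectured a decay of correlations that would extend this to centered ReLU. Agarwal et al. (2021) state an $\exp(\Omega(L))$ bound for normalized networks with general centered activations. These bounds are only polynomial when $L=O(\log d)$. Daniely and Vardi (2020) prove hardness at depth two, but their input distribution is chosen after seeing the network. For a fixed input distribution, this leaves open whether the constant-depth algorithm extends to slowly growing depth.

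In this work, we answer that question using an idea from Dunbar and Aaronson (2025). They write the map that one wide layer applies to correlations as a convex combination of monomials, weighted by the squared Hermite coefficients of the activation $\sigma$. Convexity then drives correlations to a fixed point, which is zero when $\mathbb E_{z\sim\mathcal N(0,1)}[\sigma(z)]=0$. Their analysis leaves an $O(1/n)$ error at width $n$, which a polynomial-time learner could detect. We use the fact that an exact convex combination of monomials also exists at finite width. Its constant term absorbs this error, and its other low-degree terms contract with every layer.

Our main result, Theorem 4.1, is a lower bound that applies to every input distribution. For normalized networks with $n\ge d$, $L\le n$ and uniform inputs on the sphere, we obtain the following picture.

| Activation | Learnable | Not weakly learnable |
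|---|---|---|
| $\mathbb E\,\sigma'^2\le \mathbb E\,\sigma^2$ (ReLU) | to fixed accuracy, at every depth | no claim |
| $\mathbb E\,\sigma=0\neq\mathbb E\,z\sigma$ (tanh, centered ReLU) | weakly, if $L=O(\log d)$ | if $L=\omega(\log d)$ |
| $\mathbb E\,\sigma=0=\mathbb E\,z\sigma$ (centered absolute value) | to fixed accuracy, if $L=O(1)$ | if $L\to\infty$ |

Under one more condition on $\sigma$, both lower bounds hold without normalization, in the model of Daniely, Srebro and Vardi.

Several of our tools are standard. The correlation map appears in Daniely et al. (2016) and Poole et al. (2016), and Liang and Tran-Bach (2020) read it as a probability generating function. The positivity in Lemma 4.1 is an instance of Schoenberg's theorem (1942). Our query argument follows Blum et al. (1994). It also uses the fact that randomly rotated high-degree Hermite functions are nearly orthogonal, as in Diakonikolas et al. (2017, 2023).

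## 2 Problem Setup

We write $\langle\cdot\rangle$ for expectation over a standard Gaussian $z$. Throughout, $\sigma$ is Lipschitz, is not a multiple of $z$, and is scaled so that $\langle\sigma^2\rangle=1$. Constants $c,C>0$ depend only on $\sigma$ and may change from line to line.

Inputs are unit vectors $x\in\mathbb R^d$. The weights $W^{(1)}\in\mathbb R^{n\times d}$, $W^{(2)},\dots,W^{(L)}\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. The network computes

$$u^{(0)}=x,\qquad z^{(\ell)}=W^{(\ell)}u^{(\ell-1)},\qquad f(x)=v\cdot u^{(L)},$$

with one of two rules for the hidden layers:

$$u^{(\ell)}=\frac{\sigma(z^{(\ell)})}{\sqrt n}\quad\text{(Xavier)},\qquad\qquad u^{(\ell)}=\frac{\sigma(z^{(\ell)})}{\|\sigma(z^{(\ell)})\|}\quad\text{(normalized)}.$$

The first is the model of Daniely et al. (2023b) and of Dunbar and Aaronson. The second is that of Agarwal et al.; if its denominator vanishes, we use a fixed unit vector. In both, $f(x)=F(W^{(1)}x)$ for a random function $F$ independent of $W^{(1)}$.

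The learner knows the input distribution $\mu$. Labels are $\psi(f(x))$, where $\psi$ is any fixed measurable map with $B$ values that determines the sign of its argument. For example, $\psi$ may be the sign, or a rounding to $O(\log d)$ bits.

A *statistical query* (Kearns, 1998) is a function $\phi$ with values in $[-1,1]$. The answer may be any number within the tolerance $\tau$ of $\mathbb E_{x\sim\mu}\phi(x,\psi(f(x)))$. After $q$ adaptive queries, the learner outputs a function $h$ with values in $[-1,1]$. Its *advantage* is

$$\mathbb E\ \operatorname{Cov}_{x\sim\mu}\big(h(x),\operatorname{sgn}f(x)\big)$$

under the least favorable valid answers, where the expectation is over the weights and the learner's coins. *Weak learning* means that $q$, $B$, $1/\tau$ and the inverse advantage are all polynomial in $d$.

For a square-integrable vector-valued function $\Phi$ of a standard Gaussian in $\mathbb R^n$, let $\Phi_j$ be its Hermite component of degree $j$. Mehler's formula says that for unit vectors $x,x'$ and a Gaussian matrix $W$,

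$$\mathbb E\big[\Phi_i(Wx)\cdot\Phi'_j(Wx')\big]=\mathbf 1_{i=j}\,(x\cdot x')^j\,(\Phi_j,\Phi'_j)_{L^2}.\tag{1}$$

We call a power series a *generating function* if its coefficients are nonnegative and sum to 1.

## 3 A Single Layer

At infinite width, one layer sends a correlation $\rho$ to

$$\mathcal C(\rho)=\mathbb E[\sigma(z)\sigma(z')]=\sum_{j\ge0}p_j\rho^j,$$

where $z,z'$ are standard Gaussians with correlation $\rho$. By (1), this is a generating function with $p_0=\langle\sigma\rangle^2$ and $p_1=\langle z\sigma\rangle^2$. We need two more numbers:

$$\chi=\mathcal C'(1)=\langle\sigma'^2\rangle,\qquad \kappa=\frac{d}{d\alpha}\langle\sigma(\sqrt\alpha z)^2\rangle\Big|_{\alpha=1}=\langle z\sigma\sigma'\rangle.$$

Every zero-mean activation has $\chi=\sum_j jp_j>1$. When $\chi>1$, the map $\mathcal C$ has a unique fixed point $\rho_*$ in $[0,1)$. It satisfies $\mathcal C(s)<s$ on $(\rho_*,1)$, and its iterates from any point of $[0,1)$ converge to $\rho_*$ (Dunbar and Aaronson, 2025, Lemma 4.3 and its proof).

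We will use two finite-width estimates, proved in Appendix A. Let $\mathcal C_\alpha$ be the correlation map of $z\mapsto\sigma(\sqrt\alpha z)$, rescaled so that $\mathcal C_\alpha(1)=1$.

**Lemma 3.1.** *Let $(z_i,z_i')_{i\le n}$ be i.i.d. centered Gaussian pairs with correlation $\rho$ and variances in $[1/2,2]$. Let $\alpha$ be the variance of $z_i'$, and let $\hat\rho$ be the cosine of the angle between $\sigma(z)$ and $\sigma(z')$. For $\varepsilon\in(0,1)$, with probability at least $1-Ce^{-cn\varepsilon^2}$, both vectors are nonzero and:*

*(a) if both variances are 1, then $|\hat\rho-\mathcal C(\rho)|\le\varepsilon$;*

*(b) $1-\hat\rho^2\ge1-\mathcal C_\alpha(\rho^2)-\varepsilon(1-\rho^2)$.*

The error in (b) shrinks as the inputs approach each other. This lets us follow exponentially close inputs at polynomial width.

## 4 Hardness of Learning

Call a network *chaotic* in either of these cases:

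- it is normalized and $\chi>1$;
- it is Xavier, $\langle\sigma\rangle=0$, $|\kappa|<1$ and $L\le n$.

Call a chaotic network *strongly chaotic* if $\langle\sigma\rangle=\langle z\sigma\rangle=0$ and, in the Xavier case, $\kappa=0$.

After scaling, tanh is chaotic in both models, since $0<z\tanh'(z)/\tanh(z)<1$ for $z\ne0$. In the normalized model, $\mathrm{ReLU}(z)-1/\sqrt{2\pi}$ is chaotic and $|z|-\sqrt{2/\pi}$ is strongly chaotic. For a strongly chaotic Xavier network, take

$$\sigma(z)\propto\min(|z|,\omega)-b_\omega,\qquad b_\omega=\langle\min(|z|,\omega)\rangle.\tag{2}$$

This function is even and has zero mean. Its $\kappa$ has the sign of $\langle(|z|-b_\omega)\,|z|\,\mathbf 1_{|z|<\omega}\rangle$. That quantity is $-\omega^3/(3\sqrt{2\pi})+O(\omega^4)$ for small $\omega$ and tends to $1-2/\pi$ for large $\omega$. We fix an $\omega$ at which it vanishes.

The input distribution enters our bound only through

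$$M_D=\mathbb E_{x,x'\sim\mu}|x\cdot x'|^D.$$

**Theorem 4.1.** *There are constants $c,m_0>0$, depending only on $\sigma$, with the following property. Set*

$$m=\min(L,n),\qquad \delta=e^{-cm}$$

*for a chaotic network. For a strongly chaotic network, one may instead set*

$$m=\min(L,\lfloor n^{1/4}\rfloor),\qquad\delta=n^{-cm}.$$

*Suppose $m\ge m_0$, and let $D=e^{cm}$. For every input distribution, a learner making $q$ queries of tolerance $\tau$ has advantage at most*

$$2\tau+\frac4{\tau^2}\big(B\delta+(q+2)M_D\big).\tag{3}$$

*This holds even if the learner is given all the weights except $W^{(1)}$.*

**Corollary 4.1.** *For every $a\ge1$ there is an $A=A(a,\sigma)$ such that the following holds for large $d$. Let $\mu$ be uniform on the sphere, let $n\ge d$, and let $B\le d^a$. Suppose a learner with tolerance $d^{-a}$ has advantage at least $d^{-a}$.*

*(a) If the network is chaotic and $A\log d\le L\le n$, then $q\ge\exp(\Omega(dL))$.*

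*(b) If the network is strongly chaotic and $L\ge A$, then $q\ge d^{\,\min(e^{cL},\sqrt d)/8}$.*

*In particular, strongly chaotic networks with $L\to\infty$ are not weakly learnable.*

*Proof.* More accurate answers remain valid, so we may apply (3) with $\tau=d^{-a}/4$. In both cases $\delta\le d^{-cA}\le d^{-4a}/256$ for large $A$. Hence

$$q+2\ge\frac{d^{-3a}}{256\,M_D}.$$

For (a), the density of $\rho=x\cdot x'$ is at most $\sqrt d\,t^{(d-3)/2}$, where $t=1-\rho^2$. Also $|\rho|^D\le e^{-Dt/2}$. Maximizing over $t$ gives $M_D\le2\sqrt d\,(d/D)^{(d-3)/2}$. For large $A$ we have $d/D\le e^{-cL/2}$, which proves (a).

For (b), let $D'=\min(D,\sqrt d)\ge2$. For a standard Gaussian $g\in\mathbb R^d$,

$$M_D\le M_{D'}=\frac{\mathbb E|g_1|^{D'}}{\mathbb E\|g\|^{D'}}\le(D'/d)^{D'/2}\le d^{-D'/4}.$$

For large $d$ we have $D'=\min(e^{cL},\sqrt d)$. Taking $A$ large ensures $D'/8\ge3a+1$. ∎

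Other distributions are just as easy to handle. On the Boolean cube, $M_D\le2^{1-d}+e^{-2D/d}$, so the hypotheses of (a) force $2^d/\mathrm{poly}(d)$ queries.

To prove the theorem, we study the probability that two inputs receive the same label. Let $I(z)\in\mathbb R^B$ be the one-hot encoding of $\psi(F(z))$. By (1), if $x\cdot x'=\rho$, then

$$\Gamma(\rho):=\Pr[\psi(f(x))=\psi(f(x'))]=\sum_{j\ge0}\gamma_j\rho^j,\qquad\gamma_j=\mathbb E_F\|I_j\|_{L^2}^2.$$

Our goal is to show that

$$\sum_{1\le j\le D}\gamma_j\le\delta.\tag{4}$$

The next two subsections prove (4) for normalized networks. Appendix B proves it for Xavier networks.

### 4.1 Hermite Decompositions at Finite Width

Let $\rho_\ell=u^{(\ell)}(x)\cdot u^{(\ell)}(x')$. In a normalized network this is a Markov chain on $[-1,1]$. Write $\mathbb E_\rho$ and $\Pr_\rho$ when it starts at $\rho_0=\rho$, and let $(Pg)(\rho)=\mathbb E_\rho\,g(\rho_1)$.

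**Lemma 4.1.** *If $g$ is a generating function, then so is $Pg$, and $(Pg)(0)\ge g(0)$.*

*Proof.* Let $T(z)$ be the unit vector that a layer outputs on preactivations $z$. Then $\rho_1^j=T(Wx)^{\otimes j}\cdot T(Wx')^{\otimes j}$. Applying (1) to $T^{\otimes j}$ shows that $\mathbb E_\rho\,\rho_1^j$ is a generating function. The function $Pg$ is a convex combination of these. At $\rho=0$, the term $j=0$ contributes $g(0)$ and the other terms are nonnegative. ∎

Note that $\Gamma=P^Lg$, where $g(\rho)$ is the probability that two $\rho$-correlated standard Gaussians have the same label. This $g$ is a generating function by (1).

For $0<r<1$, we measure the nonconstant low-degree part of a generating function by

$$\Delta_rg=g(r)-g(0)\in[0,1].$$

**Lemma 4.2.** *Let $0<t\le r<1$ and $0<\rho<1$. If $\Pr_\rho[|\rho_k|>t]\le\beta$, then every generating function $g$ satisfies*

$$\Delta_\rho(P^kg)\le\frac tr\,\Delta_rg+\beta.$$

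*Proof.* By Lemma 4.1, $(P^kg)(0)\ge g(0)$. The left side is therefore at most $\mathbb E_\rho[g(\rho_k)-g(0)]$. When $|\rho_k|\le t$, we have $|\rho_k|^j\le(t/r)r^j$ for all $j\ge1$, so the integrand is at most $(t/r)\Delta_rg$. Otherwise it is at most 1. ∎

This lemma is what removes the $O(1/n)$ error. Typical fluctuations of the chain change only the contraction factor $t/r$. The additive error $\beta$ comes from rare deviations alone.

### 4.2 Vanishing Low Degrees

**Lemma 4.3.** *For a normalized network as in Theorem 4.1 and any generating function $g$, the coefficients of $P^Lg$ in degrees $1\le j\le D$ sum to at most $\delta$.*

*Proof.* Replacing $g$ by $P^{L-m}g$, we may assume $L=m$. Put $k=\lfloor m/2\rfloor$. For any $D_0\ge1$ and $\rho_0\in(0,1)$, the coefficients in degrees $1\le j\le D_0$ sum to at most

$$\rho_0^{-D_0}\,\Delta_{\rho_0}(P^mg).\tag{5}$$

We will spend $k$ layers moving the chain from $\rho_0$ into an interval $[-r,r]$, and the remaining layers contracting $\Delta_r$.

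*Case 1: chaotic networks.* Fix $r\in(0,1)$ with $r^2>\max(\rho_*,1/2)$. Define $\eta>0$ by

$$1+2\eta=\frac{1-\mathcal C(r^2)}{1-r^2}.$$

For $s\ge r^2$, convexity gives $1-\mathcal C(s)\ge(1+2\eta)(1-s)$. For $0\le s\le r^2$, monotonicity gives $1-\mathcal C(s)\ge(1+2\eta)(1-r^2)$. Apply Lemma 3.1(b) with $\varepsilon=\eta(1-r^2)$. Except with probability $Ce^{-cn}$, each step satisfies

$$1-\rho_{\ell+1}^2\ge\min\{(1+\eta)(1-\rho_\ell^2),\ 1-r^2\}.\tag{6}$$

Take $D_0=(1+\eta)^k$ and $\rho_0=e^{-1/D_0}$. Then $1-\rho_0^2\ge1/(2D_0)$, so $k$ applications of (6) give $|\rho_k|\le r$. Lemma 4.2 with $t=r$ yields

$$\Delta_{\rho_0}(P^mg)\le\Delta_r(P^{m-k}g)+Cke^{-cn}.$$

Now let $t=(r-\rho_*)/5$. Choose a constant $b$ such that $b$ iterations of $\mathcal C$ bring both $0$ and $r$ within $t/2$ of $\rho_*$. The map $\mathcal C$ is $\chi$-Lipschitz. So by Lemma 3.1(a), the chains started at $0$ and at $r$ are within $t$ of $\rho_*$ after $b$ steps, except with probability $Ce^{-cn}$.

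On that interval, any generating function $\tilde g$ satisfies

$$|\tilde g'|\le\tilde g'(\rho_*+t)\le\frac{\tilde g(r)-\tilde g(\rho_*+t)}{4t}\le\frac{\Delta_r\tilde g}{4t}.$$

The interval has length $2t$, so

$$\Delta_r(P^b\tilde g)=\mathbb E_r\,\tilde g(\rho_b)-\mathbb E_0\,\tilde g(\rho_b)\le\tfrac12\Delta_r\tilde g+Ce^{-cn}.$$

Iterating shows that (5) is at most $e\cdot2^{-\lfloor m/(2b)\rfloor}+Cme^{-cn}$.

*Case 2: strongly chaotic networks.* Here $p_0=p_1=0$, so $\mathcal C(s)\le s^2$ on $[0,1]$. For $s\in[0,1]$ we have

$$s^2+\varepsilon(1-s)\le\max(s^{3/2},3\varepsilon).\tag{7}$$

Indeed, if $s^{3/2}\ge2\varepsilon$, then $\varepsilon(1-s)\le s^{3/2}(1-\sqrt s)$. Otherwise $s^2\le2\varepsilon$.

Apply Lemma 3.1(b) with $\varepsilon=n^{-1/3}/3$. Except with probability $\beta=Ce^{-cn^{1/3}}$, each step satisfies

$$|\rho_{\ell+1}|\le\max(|\rho_\ell|^{3/2},\,n^{-1/6}).\tag{8}$$

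Let $r=n^{-1/9}$. Lemma 4.2 with $\rho=r$ and $t=n^{-1/6}$ gives

$$\Delta_r(P\tilde g)\le n^{-1/18}\Delta_r\tilde g+\beta$$

for every generating function $\tilde g$.

Take $D_0=(3/2)^k$ and $\rho_0=r^{1/D_0}$. By (8), $|\rho_k|\le r$ except with probability $k\beta$. Using Lemma 4.2 once more, (5) is at most

$$n^{1/9}\big(n^{-m/36}+m\beta\big).$$

In Case 1 we have $m\le n$, and in Case 2 we have $m\le n^{1/4}$. So in each case, for small enough $c$ and large enough $m_0$, the bound on (5) is at most $\delta$ and $D_0\ge D$. ∎

### 4.3 Proof of Theorem 4.1

Write $W=W^{(1)}$. For a query $\phi$, let $\phi_x\in[-1,1]^B$ list the values of $\phi(x,\cdot)$. The exact answer is $\mathbb E_x[\phi_x\cdot I(Wx)]$. Call $\mathbb E_x[\phi_x\cdot I_0]$ the *reference answer*. It does not depend on $W$. Our oracle returns the reference answer whenever it is valid, and the exact answer otherwise.

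The difference between the two answers is

$$\mathbb E_x[\phi_x\cdot I_{\rm low}(Wx)]+\mathbb E_x[\phi_x\cdot I_{\rm high}(Wx)],\tag{9}$$

where $I_{\rm low}=\sum_{1\le j\le D}I_j$ and $I_{\rm high}=\sum_{j>D}I_j$.

The first term has absolute value at most $\sqrt B\,\mathbb E_x\|I_{\rm low}(Wx)\|$, whatever the query. By (4), this bound has second moment at most $B\delta$. So, except with probability $4B\delta/\tau^2$, the first term is at most $\tau/2$ in absolute value for all queries simultaneously.

For the second term, fix $F$ and $\phi$. By (1) and Cauchy–Schwarz, its second moment over $W$ is

$$\mathbb E_{x,x'}\sum_{j>D}(x\cdot x')^j\,(\phi_x\cdot I_j,\ \phi_{x'}\cdot I_j)_{L^2}\le M_D,$$

because each function $\phi_x\cdot I$ is bounded by 1. This term therefore exceeds $\tau/2$ in absolute value with probability at most $4M_D/\tau^2$.

Now fix the learner's coins and all weights other than $W$, and run the learner on reference answers. This determines $q$ queries and a hypothesis $h$, none of which depends on $W$. Add two more queries, for $\mathbb E_x[h\operatorname{sgn}f]$ and $\mathbb E_x[\operatorname{sgn}f]$. All $q+2$ reference answers are valid, except with total probability

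$$\frac4{\tau^2}\big(B\delta+(q+2)M_D\big).$$

When they are valid, the real run also outputs $h$. The last two reference answers are $\bar s\,\mathbb E_xh$ and $\bar s$, where $\bar s=\mathbb E_z\operatorname{sgn}F(z)$. It follows that $|\operatorname{Cov}(h,\operatorname{sgn}f)|\le2\tau$. When they are not valid, the covariance is at most 1. This proves (3). ∎

The advantage is not small merely because the target is nearly constant. For uniform inputs, large $d$ and $n$, and $L\le n$, the cosine $\rho_L$ is bounded away from 1 with constant probability. This follows from (6) for normalized networks, and from (11) in Appendix B for Xavier networks. Hence

$$\mathbb E\operatorname{Var}_x(\operatorname{sgn}f)=\tfrac2\pi\,\mathbb E\arccos\rho_L\ge c.$$

A hypothesis with expected absolute error $\varepsilon$ has the wrong sign with probability at most $\sqrt\varepsilon+\Pr[|f|\le\sqrt\varepsilon]=O(\sqrt\varepsilon)+o(1)$. For small fixed $\varepsilon$, its sign would have constant advantage. Corollary 4.1(b) with the activation (2) therefore shows that no statistical query algorithm extends the guarantee of Daniely et al. (2023b) to unbounded depth.

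## 5 The Centered ReLU Conjecture

Das et al. (2019) consider ReLU shifted and scaled to have Gaussian mean 0 and variance 1. Their analysis takes the inputs to each layer to have a fixed length, which gives our chain $\rho_\ell$. They conjecture that

$$|\mathbb E\rho_L|\le e^{-\Omega(L)}$$

for all non-collinear inputs and all $L$. In fact, what decays is the dependence of $\mathbb E\rho_L$ on the inputs.

**Theorem 5.1.** *For a normalized network with $\chi>1$:*

*(a) as $n\to\infty$, uniformly in $L\ge2$,*

$$\mathbb E_0\,\rho_L\ge\frac{p_2-o(1)}n;$$

*(b) for all $n$, $L$ and $|\rho|<1$,*

$$|\mathbb E_\rho\,\rho_L-\mathbb E_0\,\rho_L|\le\frac{Ce^{-c\min(L,n)}}{1-|\rho|}.$$

Centered ReLU has $p_2=1/(2(\pi-1))$, so (a) refutes the conjecture at depths $L=\omega(\log n)$. Exponentially small error terms in the width cannot repair it. Agarwal et al. (2021) describe the same exponential decay as a key step in their lower bound. Part (a) shows that when $p_2>0$, that decay cannot continue below order $1/n$. We have not used their result.

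*Proof.* For (b), apply Lemma 4.3 to $g(\rho)=\rho$. The difference is at most

$$\delta+|\rho|^D\le\delta+\frac1{D(1-|\rho|)}.$$

The case $\min(L,n)<m_0$ is absorbed into $C$.

We prove (a) in a form that applies to both models. Let $T^\alpha(z)$ be the direction of $\sigma(\sqrt\alpha z)$, and write $u^{(L-1)}(x)=\sqrt\alpha\,\hat u$ with $\|\hat u\|=1$. For orthogonal inputs, $W^{(1)}x$ and $W^{(1)}x'$ are independent. The two vectors at layer $L-1$ are therefore i.i.d. given $W^{(2)},\dots,W^{(L-1)}$. Write $\mathbb E'$ for this conditional expectation. Applying (1) to the last layer gives

$$\mathbb E_0\,\rho_L=\mathbb E\sum_{j\ge0}\big\|\mathbb E'[T_j^\alpha\otimes\hat u^{\otimes j}]\big\|_{L^2}^2\ \ge\ \frac1n\big\|\mathbb E\,T_2^\alpha\big\|_{L^2}^2.\tag{10}$$

For the inequality, we kept the term $j=2$, contracted $\hat u\otimes\hat u$ with the unit tensor $\mathrm{Id}/\sqrt n$, and applied Jensen's inequality.

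In a normalized network $\alpha=1$, and $\|T_2^1\|_{L^2}^2$ is the coefficient of $\rho^2$ in $\mathbb E_\rho\,\rho_1$. By Lemma 3.1(a), this generating function converges pointwise to $\mathcal C$. Its coefficients therefore converge to the $p_j$. ∎

The conjecture also fails if lengths are not renormalized. Centered ReLU has $\kappa=1$. By Taylor's theorem and Bernstein's inequality, with probability $1-o(1)$ each of the first $n^{1/10}$ layers increases $|\alpha-1|$ by at most $C|\alpha-1|^2+n^{-2/5}$. By induction, $|\alpha-1|\le2n^{-3/10}$ throughout these layers. For such $\alpha$ we have $\|T^\alpha-T^1\|_{L^2}=o(1)$, since $\sigma$ is Lipschitz and $\|\sigma(z)\|/\|z\|\to1$ in probability. So (10) gives (a) for the Xavier network whenever $2\le L\le n^{1/10}$.

## 6 Learnable Networks

The same generating functions give the positive entries of our table. Part (a) below is a version of the approximation theorem of Daniely et al. (2023b) for normalized networks. Part (c) follows the observation of Das et al. (2019) that random networks retain an exponentially small linear component.

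**Theorem 6.1.** *Consider a normalized network, and fix $\varepsilon\in(0,1)$.*

*(a) For $n\ge n_0(\sigma,\varepsilon,L)$, there is a random polynomial $Q$ of degree at most $D=\max(1,\chi)^L/\varepsilon$ such that $\mathbb E(f(x)-Q(x))^2\le4\varepsilon$ for every unit vector $x$.*

*(b) If $\chi\le1$, then $n_0$ can be chosen independently of $L$.*

*(c) Suppose $p_0=0<p_1$, the distribution $\mu$ has mean zero, and $n\ge n_0(\sigma)$. Then $d$ queries of tolerance $\tau$ achieve advantage at least $(p_1/2)^L/(2d)-2\tau\sqrt d$.*

On the uniform sphere, one learns from (a) or (b) by estimating the $d^{O(D)}$ spherical harmonic coefficients of the rounded label, as in Linial et al. (1993). Together with Corollary 4.1, this shows that normalized networks can be learned to every fixed accuracy with polynomial query count and precision, uniformly in depth, exactly when $\chi\le1$.

*Proof.* Let $Q(x)=\sum_{j\le D}F_j(W^{(1)}x)$, and let $G(\rho)=\mathbb E[f(x)f(x')]=\mathbb E_\rho\,\rho_L$. By (1), the mean squared error is the sum of the coefficients of $G$ above degree $D$. This is at most $2(1-G(1-1/D))$. It suffices to show that $1-G(1-1/D)\le2\varepsilon$.

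For (a), Lemma 3.1(a) shows that $G$ converges to the $L$-fold iterate of $\mathcal C$ as $n\to\infty$. This iterate fixes 1 and is $\chi^L$-Lipschitz, which gives the bound.

For (b), note that

$$1-\mathcal C(\rho)=(1-\rho)\sum_{j\ge1}p_j(1+\rho+\dots+\rho^{j-1}).$$

For $-1\le\rho<1$, the sum is less than $\chi$ if $\sigma$ is not affine, and equals $\chi<1$ if it is. Thus $\mathcal C(\rho)>\rho$. Let $w>0$ be the minimum of $\mathcal C(\rho)-\rho$ on $[-1,1-\varepsilon/4]$.

Start the chain at $1-\varepsilon$, and put $t_\ell=\mathbb E(1-\rho_\ell)$. By Lemma 3.1(a), uniformly in $\ell$,

$$t_{\ell+1}\le t_\ell-w\Pr[1-\rho_\ell\ge\varepsilon/4]+o(1).$$

If $t_\ell\ge\varepsilon/2$, the probability is at least $\varepsilon/8$, so $t_{\ell+1}\le t_\ell$ for large $n$. Otherwise $t_{\ell+1}\le\varepsilon/2+o(1)$. Hence $t_\ell\le\varepsilon$ at every depth.

For (c), the linear coefficient of $\mathbb E_\rho\,\rho_1$ is at least $p_1/2$ for large $n$. By Lemma 4.1, each application of $P$ multiplies the linear coefficient of a generating function by at least this much. So

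$$\mathbb E[\operatorname{sgn}f(x)\operatorname{sgn}f(x')]=\big(P^L\tfrac2\pi\arcsin\big)(x\cdot x')$$

is a generating function in $x\cdot x'$ with linear coefficient at least $(p_1/2)^L/2$.

Let $y=\mathbb E_x[x\operatorname{sgn}f(x)]$, so that $\|y\|\le1$. We have $\mathbb E(x\cdot x')^j=\|\mathbb E\,x^{\otimes j}\|^2\ge0$ for all $j$, and $\mathbb E(x\cdot x')^2\ge1/d$. Therefore

$$\mathbb E\|y\|\ge\mathbb E\|y\|^2\ge\frac{(p_1/2)^L}{2d}.$$

Estimate the coordinates of $y$ with $d$ queries, and let $h(x)$ be the inner product of $x$ with a unit vector in the direction of the estimate. Its covariance with $\operatorname{sgn}f$ is at least $\|y\|-2\tau\sqrt d$. ∎

## 7 Conclusion

For statistical query learners, constant depth is the limit of any polynomial-time guarantee that covers all Lipschitz activations. Among normalized networks with zero-mean activations, the linear Hermite coefficient decides where hardness begins. If it vanishes, any unbounded depth is enough. Otherwise, the threshold for weak learning is logarithmic.

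Our results have three limitations. Labels have finite precision, although (3) allows exponentially many label values in $m$. We do not determine whether tanh networks of depth between $\omega(1)$ and $O(\log d)$ can be learned to high accuracy. Finally, statistical queries do not capture every algorithm. We have no proof of the following stronger statement.

**Conjecture 7.1.** *Consider normalized networks of width $d$ with the centered absolute value activation and depth $L(d)\to\infty$, where $L\le d$. No polynomial-time algorithm achieves inverse-polynomial advantage from uniformly random inputs labeled by $\operatorname{sgn}f$.*

## A Proof of Lemma 3.1

It suffices to prove both parts with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. We may assume $n\varepsilon^2\ge1$, since otherwise the probability bound is vacuous.

Let $\Lambda$ be the Lipschitz constant of $\sigma$. The variables $\sigma(z_i)^2$, $\sigma(z_i')^2$ and $\sigma(z_i)\sigma(z_i')$ are uniformly subexponential. By Bernstein's inequality, their averages are within $\varepsilon$ of their means, except with probability $Ce^{-cn\varepsilon^2}$. The first two means are bounded away from zero for variances in $[1/2,2]$. This shows that both vectors are nonzero, and it proves (a).

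For (b), we may assume $|\rho|<1$. Write $z'=bz+sg$, where $b$ is a scalar, $s^2=\alpha(1-\rho^2)$, and $g$ is a standard Gaussian vector independent of $z$. Condition on $z$. Let $\Pi$ be the projection orthogonal to $\sigma(z)$, and put $R=\|\Pi\sigma(z')\|$. Then

$$1-\hat\rho^2=\frac{R^2}{\|\sigma(z')\|^2}.$$

Given $z$, the coordinates of $\sigma(z')$ are independent. By the Gaussian Poincaré inequality, their variances $V_i$ are at most $\Lambda^2s^2$. Since $\sum_i(1-\Pi_{ii})=1$,

$$\mathbb E[R^2\mid z]\ge\sum_i\Pi_{ii}V_i\ge\sum_iV_i-\Lambda^2s^2.$$

As a function of $g$, the length $R$ is $\Lambda s$-Lipschitz. Its conditional variance is thus at most $\Lambda^2s^2$, and its conditional mean is at least $(\sum_iV_i)^{1/2}-2\Lambda s$. By Gaussian concentration, except with probability $e^{-cn\varepsilon^2}$,

$$R\ge\Big(\sum_iV_i\Big)^{1/2}-2\Lambda s-\varepsilon s\sqrt n.$$

Using $\sum_iV_i\le n\Lambda^2s^2$ and $n\varepsilon^2\ge1$, we get

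$$\frac{R^2}n\ge\frac1n\sum_iV_i-C\varepsilon s^2.$$

Let $S=\langle\sigma(\sqrt\alpha z)^2\rangle$. The $V_i$ are i.i.d. in $[0,\Lambda^2s^2]$. Conditioning on $z_i$ multiplies the degree-$j$ Hermite coefficient of $\sigma(z_i')$ by $\rho^j$, so

$$\mathbb EV_i=S\big(1-\mathcal C_\alpha(\rho^2)\big).$$

By Hoeffding's inequality, their average is at least $\mathbb EV_i-\varepsilon s^2$, except with probability $e^{-cn\varepsilon^2}$. Finally, divide by $\|\sigma(z')\|^2/n\le S+\varepsilon$. Since $\mathbb EV_i\le\Lambda^2s^2$, we obtain

$$1-\hat\rho^2\ge1-\mathcal C_\alpha(\rho^2)-C\varepsilon(1-\rho^2).\qquad∎$$

## B Proof of Equation (4) for Xavier Networks

Without normalization, we must follow the whole $2\times2$ Gram matrix $K_\ell$ of the two hidden vectors. We use the usual coupling of iterated random functions (Diaconis and Freedman, 1999). One layer acts in distribution as

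$$\widehat\Psi(K)=\frac1n\sum_{i=1}^n\sigma(K^{1/2}g_i)\,\sigma(K^{1/2}g_i)^{\mathsf T},\qquad g_i\sim\mathcal N(0,\mathrm{Id}_2).$$

Let $\Psi=\mathbb E\widehat\Psi$. In this appendix, $\|\cdot\|$ is the largest absolute entry of a matrix, and $U_r$ is the set of symmetric $K$ with $\|K-\mathrm{Id}\|\le r$.

**Contraction near the identity.** The map $\Psi$ is smooth on $U_{1/4}$, because the Gaussian density is smooth in its covariance. Since $\sigma$ has zero mean, $\Psi(\mathrm{Id})=\mathrm{Id}$. The derivative there multiplies diagonal entries by $\kappa$ and the off-diagonal entry by $p_1$. The cross terms vanish, again because $\langle\sigma\rangle=0$.

Put $\theta=\max(p_1,|\kappa|)<1$. Then $\Psi$ is $(\theta+Cr)$-Lipschitz on $U_r$. For all sufficiently small $r$, it maps $U_r$ into $U_{(1+\theta)r/2}$. Bernstein's inequality gives

$$\Pr[\widehat\Psi(K)\notin U_r]\le Ce^{-cnr^2}\qquad(K\in U_r).\tag{11}$$

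Each diagonal entry is a Markov chain by itself. By the same argument, it stays within a small $\varepsilon$ of 1 except with probability $Ce^{-cn\varepsilon^2}$ per layer, whatever the off-diagonal entry is.

For $K,K'\in U_r$ and the same vectors $g_i$, the $i$th summands differ by at most $C(1+|g_i|^2)\|K-K'\|$. Bounding the mean and variance of their average gives

$$\mathbb E\|\widehat\Psi(K)-\widehat\Psi(K')\|\le\theta_r\|K-K'\|,\qquad\theta_r=\theta+Cr+Cn^{-1/2}.\tag{12}$$

**Reaching $U_r$.** Let $\rho_\ell$ be the cosine between the hidden vectors. The first two coefficients $p_0(\alpha),p_1(\alpha)$ of $\mathcal C_\alpha$ are smooth in $\alpha$. Bounding every higher monomial by $s^2$ gives

$$1-\mathcal C_\alpha(s)\ge(1-s)\big[1-p_0(\alpha)+(1-p_0(\alpha)-p_1(\alpha))s\big].$$

Suppose the diagonal entries are within $\varepsilon$ of 1. By Lemma 3.1(b), there is a constant $C_1\ge1$ such that, except with probability $Ce^{-cn\varepsilon^2}$,

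$$1-\rho_{\ell+1}^2\ge(1-\rho_\ell^2)\big(1+(1-p_1)\rho_\ell^2-C_1\varepsilon\big).\tag{13}$$

Put $k=\lfloor m/2\rfloor$. We choose the remaining parameters in two ways.

*Case 1: chaotic networks.* Fix a small constant $r$ such that $\theta_r\le(1+\theta)/2$ for large $n$. Let

$$\eta=\frac{(1-p_1)r^2}8,\qquad\varepsilon=\frac\eta{C_1},\qquad D_0=\frac{(1+\eta)^k}2,\qquad\rho_0=e^{-1/D_0}.$$

While $|\rho_\ell|>r/2$, inequality (13) multiplies $1-\rho_\ell^2$ by at least $1+\eta$. For large $m$ we have $(1+\eta)^k(1-\rho_0^2)>1$, so $|\rho_\ell|\le r/2$ at some step $\ell\le k$. At that step $K_\ell\in U_r$, and (11) keeps it there. The failure probability per layer is $\beta=Ce^{-cn}$.

*Case 2: strongly chaotic networks.* Now $p_1=\theta=0$. With $\varepsilon=n^{-1/3}/(3C_1)$, inequalities (13) and (7) give (8) again. Let

$$D_0=(3/2)^k,\qquad\rho_0=n^{-1/(9D_0)},\qquad r=2n^{-1/9}.$$

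Then $|\rho_k|\le n^{-1/9}$, so $K_k\in U_r$, and (11) keeps it there. Here $\theta_r\le Cn^{-1/9}$, and the failure probability per layer is $\beta=Ce^{-cn^{1/3}}$.

**Comparing the outputs.** Run two chains $K_\ell$ and $K_\ell'$ with the same Gaussian vectors, starting from correlations $\rho_0$ and $0$. Let $E_\ell$ be the event that both lie in $U_r$ at all steps from $k$ to $\ell$. We have shown that $\Pr[E_L]\ge1-CL\beta$. Since $E_{\ell+1}\subseteq E_\ell$, inequality (12) gives

$$\mathbb E\big[\|K_L-K_L'\|\,\mathbf 1_{E_L}\big]\le\theta_r^{L-k}.$$

Given $K_L$, the pair of outputs has law $\mathcal N(0,K_L)$. On $U_{1/4}$, this law is Lipschitz in $K_L$ with respect to total variation distance. Therefore

$$\sum_{1\le j\le D_0}\gamma_j\le\rho_0^{-D_0}\big(\Gamma(\rho_0)-\Gamma(0)\big)\le C\rho_0^{-D_0}\big(\theta_r^{m/2}+L\beta\big).$$

The factor $\rho_0^{-D_0}$ is $e$ in Case 1 and $n^{1/9}$ in Case 2, and $L\le n$. For small enough $c$ and large enough $m_0$, the right side is at most $\delta$ and $D_0\ge D$. This proves (4). ∎
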